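# Reconciling hierarchical multi-label classification results with minimal error propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage hierarchical multi-label classification (HMC), classifiers are trained class by class, and their outputs are then adjusted to agree with the hierarchy. The adjustment lets errors in one class damage others. We determine how much of this propagation is unavoidable, measured by the worst-case ratio of the largest class-wise mean absolute error after the adjustment to that before it. For arbitrarily dependent errors on any directed acyclic graph, the smallest ratio equals the fractional two-hop labeling number of the graph, and an explicit polynomial-time rule attains it. Its maximum over forests with $K$ classes is $\log_2K+O(1)$, whereas top-down, bottom-up and isotonic adjustment can have ratios of order $K$. For conditionally independent binary errors on any forest, we determine the smallest ratio up to universal constants through a second parameter, the relay number. On every forest, its logarithm gives the order of the minimax worst-coordinate risk of order-respecting estimators under i.i.d. Gaussian noise. Finally, given $M$ labeled objects from the test population, a reweighted isotonic adjustment raises no class's expected squared error by more than $2\log K/(M+1)$. For $M\ge\log K$, this order is optimal on every hierarchy with a single root.

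## 1. Introduction

Hierarchical multi-label classification (HMC) assigns an object to classes that form a tree or a directed acyclic graph (DAG), subject to the requirement that membership in a class implies membership in its ancestors. Disease diagnosis, protein function prediction and text categorization are standard applications [19, 21, 24].

A common strategy has two stages. The first trains a classifier for each of the $K$ classes, and the second reconciles their outputs with the hierarchy. Reconciliation must overrule some classifiers on the word of others, so a class that was predicted well can end up predicted badly. This error propagation is a recognized drawback of the strategy [21]. Obozinski et al. [19] found empirically that many reasonable reconciliation methods do worse than no reconciliation. This raises the question of how much propagation is caused by the method and how much is forced by the hierarchy.

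Some methods pass values along the graph, taking a minimum over ancestors [22] or a maximum over descendants [12]. For label trees, the error at a class can be bounded by a weighted sum of the errors along its path [23]. Error-correcting tournaments avoid such accumulation in multiclass problems by training further classifiers [3]. These results concern particular procedures and do not identify the best one for a given hierarchy.

Other methods optimize a criterion pooled over classes. Ye et al. [24] showed that sorting the posterior membership probabilities, called multidimensional local precision rates (mLPRs), respects the hierarchy and maximizes the expected area under the hit curve (CATCH). Estimated mLPRs can violate the hierarchy, and their algorithm HierRank repairs this by averaging over sub-chains, as isotonic regression does. A pooled criterion need not protect individual classes. Under Gaussian noise, isotonic regression improves every coordinate of a chain [16], but its risk at the center of a star grows without bound [17]. Hwang and Peddada [13] proposed alternative estimators for this reason. We know of no earlier characterization of the best worst-coordinate risk on general trees.

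The closest combinatorial work concerns two-hop, or hub, labelings [7, 20] and their linear relaxation [1]. Bhattacharyya et al. [4] used the related transitive-closure spanners to bound from below the number of queries needed to make a function monotone locally. Our lower bound for dependent errors adapts their idea of comparing monotone functions that differ on an interval. Here the quantity being bounded is statistical error, the rule may read every input, and the bound is attained on every DAG.

In this article, we treat reconciliation as a minimax problem for the worst class. Our contributions are the following.

(i) For arbitrarily dependent errors on any DAG, we characterize all attainable linear bounds on the class-wise mean absolute errors. The optimal propagation factor is exactly the value of a linear program, and a rule we call HubRank attains it.

(ii) For independent errors on any forest, we introduce the relay number. Up to universal constants, it determines the optimal factor for binary errors and the minimax worst-class risk for Gaussian errors.

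(iii) When labeled data from the test population are available, we determine the order of the smallest additive harm to the worst class, under squared loss, on every hierarchy with a single root.

Section 2 sets up the model. Section 3 treats dependent errors, and Section 4 treats independent errors and labeled data. Section 5 compares our rules with existing ones, and Section 6 discusses limitations. The theorems are proved in the Supplement at the end.

## 2. Notation and Model

Let $\mathcal G$ be a DAG on the classes $1,\dots,K$. It is a *forest* if each class has at most one parent. Write $anc(k)$ for the set of strict ancestors of $k$, and $j\preceq k$ if $j=k$ or $k\in anc(j)$. For $c\preceq p$, put
$$[c,p]=\{j:c\preceq j\preceq p\},\qquad [c,p)=[c,p]\setminus\{p\}.$$
A vector $x$ is **consistent** if $x_j\le x_k$ whenever $j\preceq k$. Logarithms are natural unless a base is shown.

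A random object has a consistent target $\eta\in[0,1]^K$, such as its label vector or its vector of true mLPRs. The first stage supplies an estimate $f\in[0,1]^K$, which need not be consistent. Until Section 4, the joint law of $(f,\eta)$ is arbitrary.

A **rule** is a measurable, possibly randomized, map $T$ from $f$ to a consistent vector $T(f)\in[0,1]^K$. When we work *on the real scale*, $[0,1]$ is replaced by $\mathbb R$ throughout. Sorting $T(f)$, with ties broken in favor of ancestors, gives a ranking that respects the hierarchy. Thresholding all coordinates at one uniform random cutoff gives consistent decisions, and the decision for a class with label $y_k$ is then wrong with probability $|T_k-y_k|$.

Two of our rules have the max–min form of the block estimators in isotonic regression [9, 10].

**Proposition 2.1.** *Given numbers $u_{cp}$ for all $c\preceq p$, define*
$$T_k=\max_{c\preceq k}\ \min_{p\succeq k}u_{cp}.\tag{2.1}$$
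*Then $T$ is consistent, and*
$$\min_{p\succeq k}u_{kp}\le T_k\le\max_{c\preceq k}u_{ck}.\tag{2.2}$$

*Proof.* Replacing $k$ by an ancestor enlarges the range of the maximum and shrinks the range of the minimum. The two bounds follow by taking $c=k$ and $p=k$. ∎

## 3. A Reconciliation Strategy Based on Hubs

### 3.1. A Class-wise Criterion: the Propagation Factor

The **propagation factor** $\mathrm{PF}(T)$ is the smallest $C\in[0,\infty]$ such that
$$\max_k\mathbb E|T_k(f)-\eta_k|\le C\max_j\mathbb E|f_j-\eta_j|\tag{3.1}$$
for every law of $(f,\eta)$. More finely, a nonnegative matrix $w$ is a **propagation matrix** for $T$ if, for every law and every class $k$,
$$\mathbb E|T_k(f)-\eta_k|\le\sum_jw_{kj}\,\mathbb E|f_j-\eta_j|.\tag{3.2}$$
Since the law is arbitrary, these guarantees hold within every subpopulation and after any change of population.

### 3.2. The Hub Number and its Properties

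Call a nonnegative matrix $w$ a **hub matrix** if
$$\sum_{j\in[c,p]}\min(w_{cj},w_{pj})\ge1\qquad\text{for all }c\preceq p.\tag{3.3}$$
The case $c=p$ requires $w_{pp}\ge1$. For a 0–1 matrix, each class selects a set of hubs, and (3.3) says that comparable classes share a hub lying between them. The **hub number**, or fractional two-hop labeling number, is
$$h(\mathcal G)=\min\Big\{\max_k\sum_jw_{kj}:\ w\text{ is a hub matrix}\Big\}.$$
Introducing a variable for each minimum in (3.3) makes this a linear program of size $O(K^3)$. Clearly $1\le h(\mathcal G)\le K$.

**Proposition 3.1.**

*(i) Every forest has $h(\mathcal G)\le\log_2K+1$.*

*(ii) A chain has $h(\mathcal G)\ge\log_2K-\log_2e$.*

*(iii) If $\mathcal G$ has two levels of $K/2$ classes, with all edges between the levels, then $h(\mathcal G)=1+K/4$.*

*Proof.* (i) We use the standard centroid labeling [20]. From each tree remove a centroid, that is, a node whose removal leaves components of at most half the size. Repeat within each component. Let the hubs of $k$ be the centroids of all components that ever contain $k$. There are at most $\log_2K+1$ of them. The first node removed from the path $[c,p]$ is a hub of both $c$ and $p$.

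(ii) Number the classes along the chain, and consider a pair at distance $\ell\ge0$. Assign each $j\in[c,p]$ to an endpoint $k(j)$ at distance at least $\ell/2$ from $j$. By (3.3), $\sum_jw_{k(j)j}\ge1$. Multiply this by $\mu_\ell=\log_2\frac{\ell+2}{\ell+1}$ and sum over all pairs.

An entry $w_{kj}$ with $|k-j|=x$ occurs only for lengths $x\le\ell\le2x$, and for at most one pair of each length. Its coefficient is therefore at most $\sum_{\ell=x}^{2x}\mu_\ell=1$. Hence
$$Kh(\mathcal G)\ge\sum_{\ell=0}^{K-1}(K-\ell)\mu_\ell=\log_2(K+1)!\ge K\log_2(K/e).$$

(iii) Condition (3.3) forces $w_{kk}\ge1$ for each class and $w_{cp}+w_{pc}\ge1$ for each edge, so the entries sum to at least $K+K^2/4$. Taking $w_{kk}=1$ and $w_{cp}=w_{pc}=1/2$ attains the bound. ∎

### 3.3. HubRank: an Optimal Rule on Every DAG

**Algorithm 1 (HubRank).** *Input:* a hub matrix $w$ and first-stage values $f$.

1. For each $c\preceq p$, let $a^{cp}$ be the probability vector on $[c,p]$ proportional to $\min(w_{cj},w_{pj})$.
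2. Set $u_{cp}=\sum_ja^{cp}_jf_j$.
3. Return the vector (2.1).

As a toy example, take the chain $A\succ B\succ C$, and let the hubs of each class be itself and $B$. The output is $(\max(f_A,f_B),\,f_B,\,\min(f_B,f_C))$. No class depends on more than two classifiers, whereas under the top-down rule $C$ depends on all three.

**Proposition 3.2.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. For every $f$, every consistent $\eta$ and every $k$, on either scale, HubRank satisfies*
$$\varphi(|T_k-\eta_k|)\le\sum_jw_{kj}\,\varphi(|f_j-\eta_j|).$$

*Proof.* Suppose $T_k\ge\eta_k$. By (2.2), $T_k\le u_{ck}$ for some $c\preceq k$. Since $\eta_j\le\eta_k$ on $[c,k]$,
$$T_k-\eta_k\le\sum_ja^{ck}_j|f_j-\eta_j|.$$
Apply Jensen's inequality, and note that $a^{ck}_j\le w_{kj}$ by (3.3). If $T_k<\eta_k$, use the lower bound in (2.2) in the same way. ∎

Our first theorem shows that no rule does better.

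**Theorem 3.3.** *Let $\mathcal G$ be any DAG, and write $h=h(\mathcal G)$.*

*(i) A matrix is a propagation matrix for some rule if and only if it is a hub matrix.*

*(ii) We have*
$$\min_T\mathrm{PF}(T)=h,$$
*and HubRank with an optimal hub matrix attains the minimum. Moreover, for every rule and every $\varepsilon\in(0,1]$, there is a law with binary $f$ and $\eta$ such that*
$$\max_j\mathbb P(f_j\ne\eta_j)\le\varepsilon,\qquad\max_k\mathbb E|T_k-\eta_k|\ge\frac{h\varepsilon}{1+2h\varepsilon}.$$

*(iii) For any fixed $M<\infty$, a rule fitted to $M$ independent copies of $(f,\eta)$ cannot satisfy (3.1) for all laws with $C<h$. Here the expectation also covers the training sample.*

*(iv) On the real scale, consider all laws with $\mathbb E\exp\{(f_j-\eta_j)^2/\sigma^2\}\le2$ for every $j$. Over these laws,*
$$\frac{\sigma^2}{12}\log(1+h)\le\inf_T\ \sup\ \max_k\mathbb E(T_k-\eta_k)^2\le\sigma^2\log(1+h).$$

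Part (i) describes every attainable trade-off of the form (3.2). Classifiers of unequal quality, or classes of unequal importance, can thus be handled by changing the objective of the linear program. By part (ii) and Proposition 3.1, the unavoidable factor on the worst forest is $\log_2K+O(1)$, while multiple parents can make it linear in $K$. The proof is in Supplement A.

The guarantee passes to the ranking criterion of [24], for any set of classes chosen after the ranking is made. An *event* is an object–class pair. If $n$ ranked events have mLPRs $\eta_{(1)},\dots,\eta_{(n)}$, then $\mathrm{CATCH}=\sum_r(n-r+1)\eta_{(r)}$.

**Corollary 3.4.** *Suppose $\mathbb E|f_j-\eta_j|\le\varepsilon$ for every object and class. Rank all events by their HubRank values, using an optimal hub matrix. Restrict the ranking to the $n$ events of any fixed set of classes. Its expected CATCH is within $n^2h(\mathcal G)\varepsilon$ of that obtained by sorting their true mLPRs.*

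*Proof.* The loss in CATCH is the sum of $|\eta_i-\eta_{i'}|$ over the wrongly ordered pairs. Each such term is at most $|T_i-\eta_i|+|T_{i'}-\eta_{i'}|$, and each event belongs to $n-1$ pairs. ∎

## 4. Reconciliation Algorithms Based on Additional Information

### 4.1. The Relay Number and its Properties

The model of [24] has a forest of classes and scores that are independent given the labels. Independence makes a long run of errors unlikely. A class can then accept the evidence of a path below it, provided that it does not consult too many paths.

In Sections 4.1 and 4.2, $\mathcal G$ is a forest and $d(p,v)$ is the number of edges between $p$ and $v$. Give each class $p$ a set $R_p$ of strict descendants, called its *relays*. A class $p\succeq c$ is **exposed for $c$** if $R_p\cap[c,p)=\emptyset$. In particular, $c$ is exposed for itself. For an integer $b\ge2$, these sets form a **$b$-relay system** if

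(R1) $\sum_{v\in R_p}b^{-d(p,v)}\le1$ for every $p$, and

(R2) at most $b$ classes are exposed for any one class.

The **relay number** $b(\mathcal G)$ is the least such $b$.

**Proposition 4.1.**

*(i) If every class has at most $\Delta$ children and every chain has at most $D$ classes, then $b(\mathcal G)\le\max\{2,\min(\Delta,D)\}$.*

*(ii) As $K\to\infty$, the maximum of $b(\mathcal G)$ over forests with $K$ classes has order $\log K/\log\log K$.*

*(iii) A $b$-relay system with $b\le2b(\mathcal G)$ can be found in polynomial time.*

*Proof.* (i) Take every $R_p$ to be the set of children of $p$, or take every $R_p$ to be empty.

(ii) Let $R_p$ consist of the $b$ children with the largest subtrees, or of all children if there are fewer. At each strict ancestor exposed for $c$, the subtree containing $c$ shrinks by a factor of at least $b$. So at most $1+\log_bK$ classes are exposed, and (R2) holds once $b^{b-1}\ge K$.

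Conversely, take the complete $\Delta$-ary tree of height $\Delta$, which has at most $\Delta^{\Delta+1}$ classes. Consider a $b$-relay system with $b\le\Delta$ and a uniformly random leaf $c$. Given that $p$ is a strict ancestor of $c$, the probability that $R_p$ meets $[c,p)$ is at most $\sum_{v\in R_p}\Delta^{-d(p,v)}\le b/\Delta$. The expected number of exposed classes is therefore at least $1+\Delta-b$, so $b(\mathcal G)>\Delta/2$. Adding isolated classes covers all values of $K$.

(iii) Find the least integer $b\ge2$ for which the following linear feasibility problem in $x_{pv}\ge0$ has a solution:
$$\sum_{v\prec p}x_{pv}b^{-d(p,v)}\le1\ \ \text{for all }p,\qquad\sum_{p\succeq c}\Big(1-\sum_{v\in[c,p)}x_{pv}\Big)_+\le b\ \ \text{for all }c.$$
This $b$ is at most $b(\mathcal G)$. For $\tau\in(0,1/2]$, let $R_p(\tau)$ contain the nodes at which the running sum of $x_{p\cdot}$, taken down from $p$, first reaches $\tau$. For uniform $\tau$, a node $v$ is selected with probability at most $2x_{pv}$. Thus each $p$ has a choice of $\tau$ for which the sum in (R1) is at most 2, and (R1) then holds with base $2b$. Every class exposed for $c$ contributes more than $1/2$ to the second constraint, so (R2) also holds with $2b$. ∎

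### 4.2. RelayRank: an Algorithm for Independent Errors on Forests

**Algorithm 2 (RelayRank).** *Input:* a $b$-relay system and first-stage values $f$.

1. For each $c\preceq p$, start at $p$. While the current class is not exposed for $c$, move to its highest relay on the path to $c$. Call the final class $r(c,p)$, and set $I_{cp}=[r(c,p),p]$.
2. For real inputs, let $u_{cp}$ be the average of $f$ over $I_{cp}$. For binary inputs, let $u_{cp}$ be the indicator that $f$ has at most $\lceil(|I_{cp}|-1)/L\rceil$ zeros on $I_{cp}$, where $L=\lceil\log_2b\rceil+1$.
3. Return the vector (2.1).

First suppose that, given the labels $y$, the first-stage decisions $f_j\in\{0,1\}$ are independent and each is wrong with probability at most $\varepsilon$. Let $\mathrm{PF}_{\rm ind}(T)$ be the smallest $C$ such that $\mathbb E|T_k-y_k|\le C\varepsilon$ for all $k$, all consistent $y\in\{0,1\}^K$, all $\varepsilon\in(0,1/2]$ and all such error laws.

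**Theorem 4.2.** *For every forest,*
$$\frac{b(\mathcal G)}{20}\le\inf_T\mathrm{PF}_{\rm ind}(T)\le256\,b(\mathcal G).$$
*RelayRank with any $b$-relay system has $\mathrm{PF}_{\rm ind}\le256\,b$.*

The same parameter governs the classical Gaussian model of order-restricted inference.

**Theorem 4.3.** *Let $f\sim N(\eta,\sigma^2I_K)$, where $\eta\in\mathbb R^K$ is consistent. For every forest,*
$$\frac{\sigma^2}{44}\log b(\mathcal G)\le\inf_T\ \sup_\eta\ \max_k\mathbb E(T_k-\eta_k)^2\le9\sigma^2\log b(\mathcal G),$$
*where the infimum is over rules on the real scale. RelayRank with any $b$-relay system has risk at most $9\sigma^2\log b$.*

The unreconciled estimate $f_k$ has risk $\sigma^2$. On a family of forests, consistency therefore costs a bounded factor exactly when the relay numbers are bounded, as happens with bounded degree or bounded depth. On the worst forest the factor has order $\log\log K$. Both theorems are proved in Supplement B.

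### 4.3. A Procedure Based on Labeled Objects

Now let $\mathcal G$ be any DAG. Suppose we observe $M$ independent copies $(f^{(m)},Y^{(m)})$ of a test pair $(f,Y)$, where $Y$ is the label vector and the law is arbitrary. By Theorem 3.3(iii), a purely multiplicative guarantee cannot improve. We therefore consider the additive **harm** of a fitted rule,
$$H_k=\mathbb E(T_k(f)-Y_k)^2-\mathbb E(f_k-Y_k)^2,$$
where the expectation also covers the training sample. If $f$ is computed from the classifier scores, then $H_k$ is also the increase in mean squared error for the true mLPR.

For positive weights $\lambda$, let $\Pi_\lambda(f)$ minimize $\sum_k\lambda_k(g_k-f_k)^2$ over consistent $g\in[0,1]^K$. The following procedure increases the weights of the classes that have been harmed so far.

1. Set $\lambda^{(1)}=(1,\dots,1)$.
2. For $m=1,\dots,M$, compute $g=\Pi_{\lambda^{(m)}}(f^{(m)})$ and set
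$$r_k^{(m)}=(g_k-Y^{(m)}_k)^2-(f^{(m)}_k-Y^{(m)}_k)^2,\qquad\lambda_k^{(m+1)}=\lambda_k^{(m)}e^{r_k^{(m)}/2}.$$
3. Return $T=\frac1{M+1}\sum_{m=1}^{M+1}\Pi_{\lambda^{(m)}}$.

**Theorem 4.4.** *On every DAG and under every law, this procedure satisfies*
$$\max_kH_k\le\frac{2\log K}{M+1}.$$
*Conversely, suppose that $K\ge2$, $M\ge1$, and one class is an ancestor of all the others. Then every procedure has, under some law,*
$$\max_kH_k\ge\frac1{128}\min\Big(1,\frac{\log K}M\Big).$$

The upper bound uses standard ideas from online prediction: approachability [5], exponential concavity [14], and keeping a separate account for each evaluator [6]. The proof is in Supplement C.

## 5. Comparison with Existing Rules

A single tree separates HubRank from the common rules. The *broom* has a chain of $n=K/2$ classes whose lowest class $o$ has $n$ leaves as children.

**Proposition 5.1.** *On the broom:*

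*(i) The top-down rule $T_k=\min_{p\succeq k}f_p$ and the bottom-up rule $T_k=\max_{c\preceq k}f_c$ have $\mathrm{PF}\ge K/2$.*

*(ii) HierRank, with each class assigned the average of its sub-chain, has $\mathrm{PF}\ge K/4$.*

*(iii) Every deterministic rule satisfying $\|T(f)-\eta\|_2\le\|f-\eta\|_2$ for all $f$ and all consistent $\eta$ has $\mathrm{PF}\ge K/8$. This includes isotonic regression.*

*Proof.* For the top-down rule, take $\eta\equiv1$ and flip one uniformly chosen class of the chain. Every first-stage error rate is at most $1/n$, and $T_o=0$.

For the other rules, let $\eta$ be the indicator of $anc(o)$, and flip one uniformly chosen leaf $v$. Again every error rate is at most $1/n$, and now $\eta_o=0$. The bottom-up rule gives $T_o=1$. HierRank forms the sub-chain $\{o,v\}$ and gives $T_o=1/2$.

For (iii), the indicator of $anc(o)\cup\{o,v\}$ is consistent and lies at distance 1 from $f$. Since $T_v\le T_o$,
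$$2(1-T_o)^2\le(1-T_o)^2+(1-T_v)^2\le1,$$
so $T_o>1/4$. ∎

HubRank has $\mathrm{PF}\le\log_2K+1$ on the same tree. Part (iii) shows what this improvement costs. For large $K$, a rule that protects every class this well must sometimes increase the pooled squared error.

## 6. Discussion

We have separated the error propagation forced by a hierarchy from that caused by a particular reconciliation method. Without assumptions on the errors, the forced part is exactly the hub number. With independent binary errors on a forest, it is the relay number up to constants. If labeled objects from the test population are plentiful compared with $\log K$, reweighting makes the additive harm small for every class.

These are worst-case results. If the true mLPRs are known, they are already consistent and nothing is lost. We have not evaluated the rules on data, and the constants in Section 4 are not optimized. The main question left open is the independent-error problem on general DAGs. Our lower bound for that problem uses the fact that each class has a unique path to its root.

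## Supplement

### A. Proof of Theorem 3.3

**Lemma A.1.** *Let $t$ map $\{0,1\}^K$ to consistent vectors, and let $w\ge0$. Suppose that*
$$|t_k(f)-y_k|\le\beta+\sum_jw_{kj}|f_j-y_j|$$
*for all $k$, all binary $f$ and all consistent binary $y$. Then $\sum_{j\in[c,p]}\min(w_{cj},w_{pj})\ge1-2\beta$ for all $c\preceq p$.*

*Proof.* Let $y$ be the indicator of $\{j:j\succeq c\}$, and let $y'$ be the indicator of $\{j:j\succeq c,\ j\not\preceq p\}$. Both are consistent, and they differ exactly on $[c,p]$.

Let $f$ agree with them outside $[c,p]$. Inside, set $f_j=0$ if $w_{cj}\le w_{pj}$, and $f_j=1$ otherwise. Apply the hypothesis to $(c,y)$ and to $(p,y')$. Since $y_c=1$, $y'_p=0$ and $t_c\le t_p$,
$$1\le(1-t_c(f))+t_p(f)\le2\beta+\sum_{j\in[c,p]}\min(w_{cj},w_{pj}).\qquad∎$$

*Part (i).* Sufficiency is Proposition 3.2 with $\varphi(x)=x$. For necessity, let $t(f)$ be the mean of $T(f)$ over the randomization of the rule. This vector is consistent. Inequality (3.2) for point masses, together with Jensen's inequality, gives the hypothesis of Lemma A.1 with $\beta=0$.

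*Part (ii).* Part (i) gives the upper bound. For the lower bound, define $t$ as above. Let $\rho$ be the maximum of $\mathbb E|t_k(f)-y_k|$ over all $k$ and all laws of binary $(f,y)$ with $y$ consistent and $\mathbb P(f_j\ne y_j)\le\varepsilon$ for every $j$.

For fixed $k$, this is a feasible, bounded linear program in the law. By duality, there are $\beta_k\in\mathbb R$ and $w_{kj}\ge0$ such that
$$\beta_k+\varepsilon\sum_jw_{kj}\le\rho,\qquad|t_k(f)-y_k|\le\beta_k+\sum_jw_{kj}|f_j-y_j|\quad\text{for all }f,y.$$
Taking $f=y$ shows that $\beta_k\ge0$. Hence $\beta_k\le\rho$ and $\sum_jw_{kj}\le\rho/\varepsilon$.

If $\rho<1/2$, Lemma A.1 shows that $w/(1-2\rho)$ is a hub matrix. Thus $h\le\rho/\{\varepsilon(1-2\rho)\}$, which rearranges to
$$\rho\ge\frac{h\varepsilon}{1+2h\varepsilon}.$$
This inequality is trivial if $\rho\ge1/2$. Jensen's inequality transfers it from $t$ to $T$, and letting $\varepsilon\to0$ gives $\mathrm{PF}(T)\ge h$.

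*Part (iii).* Let $T^0$ be the rule fitted when every training pair is $(0,0)$, and let $P$ be the law supplied by part (ii) for $T^0$. Under the mixture $(1-\gamma)\delta_{(0,0)}+\gamma P$, all first-stage errors are at most $\gamma\varepsilon$. The fitted rule is $T^0$ with probability at least $(1-\gamma)^M$, so some class has error at least $(1-\gamma)^M\gamma h\varepsilon/(1+2h\varepsilon)$. Divide by $\gamma\varepsilon$, and let $\gamma,\varepsilon\to0$.

*Part (iv).* Proposition 3.2 with $\varphi(x)=e^{x^2/\sigma^2}-1$ gives $\mathbb E e^{(T_k-\eta_k)^2/\sigma^2}\le1+h$. The upper bound follows from Jensen's inequality.

For the lower bound, put $s^2=\sigma^2\log(1+h)$. Apply part (ii) with $\varepsilon=1/h$ to the rule $f\mapsto(\mathbb I\{T_k(sf)\ge s/2\})_k$, and let $(f,y)$ have the resulting law. The pair $(sf,sy)$ satisfies the moment condition, because $1+(e^{s^2/\sigma^2}-1)/h=2$. For some $k$, the thresholded decision is wrong with probability at least $1/3$. On that event the squared error is at least $s^2/4$. ∎

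### B. Proofs of Theorems 4.2 and 4.3

#### B.1. Lower bounds

The next lemma extracts a relay system from any accurate rule. It combines the second-moment method for hidden paths [2] with the duality between flows and cutsets on trees [18].

**Lemma B.1.** *Let $F_0$ and $F_1$ be mutually absolutely continuous laws with*
$$\int\Big(\frac{dF_1}{dF_0}\Big)^2dF_0\le\Lambda,\qquad\int\Big(\frac{dF_0}{dF_1}\Big)^2dF_1\le\Lambda.$$
*Given $y$, let the scores $S_j\sim F_{y_j}$ be independent. Suppose that a map $T$ from scores to consistent vectors in $[0,1]^K$ has $\mathbb E_y|T_k-y_k|<1/8$ for all $k$ and all consistent binary $y$. Then $b(\mathcal G)\le\lceil2\Lambda\rceil$.*

*Proof.* By averaging, we may assume that $T$ is deterministic. Note that $\Lambda\ge1$, and put $b=\lceil2\Lambda\rceil$. For $c\prec p$, define three product laws by listing the coordinates that follow $F_1$. All other coordinates follow $F_0$.

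- Under $P_c$, these coordinates are $\{c\}\cup anc(c)$.
- Under $Q_p$, they are $anc(p)$.
- Under $P_{c,p}$, they are $[c,p)\cup anc(p)$.

The first two laws come from consistent labels, so
$$\mathbb E_{P_c}(1-T_c)<1/8,\qquad\mathbb E_{Q_p}T_p<1/8.$$
Since $\mathcal G$ is a forest, $P_{c,p}$ differs from $P_c$ only at $p$. Let
$$C_p=\{c\prec p:\ \mathbb E_{P_{c,p}}T_p\ge1/2\}.$$

*Step 1: some $R_p$ satisfies (R1) and meets $[c,p)$ for every $c\in C_p$.* In the subtree of $p$, give the edge above $v$ capacity $b^{-d(p,v)}$. Make $p$ the source, and join each element of $C_p$ to a sink by an edge of infinite capacity. A cut of capacity at most 1 gives the required set.

If there is no such cut, the max-flow min-cut theorem [11] gives a flow of value 1. Equivalently, there is a probability vector $\nu$ on $C_p$ with
$$\nu\{c:c\preceq v\}\le b^{-d(p,v)}\qquad\text{for all }v\prec p.$$
For independent $c,c'\sim\nu$, the paths $[c,p)$ and $[c',p)$ then share at least $\ell$ nodes with probability at most $b^{-\ell}$. Hence $W=\sum_c\nu_c\,dP_{c,p}/dQ_p$ satisfies
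$$\mathbb E_{Q_p}W^2\le\sum_{c,c'}\nu_c\nu_{c'}\Lambda^{|[c,p)\cap[c',p)|}\le\sum_{\ell\ge0}(\Lambda/b)^\ell\le2.$$
By the Cauchy–Schwarz inequality and $T_p^2\le T_p$,
$$\tfrac12\le\mathbb E_{Q_p}(WT_p)\le(2\,\mathbb E_{Q_p}T_p)^{1/2}<\tfrac12,$$
a contradiction.

*Step 2: these sets satisfy (R2).* Fix $c$, and let $E$ be the set of strict ancestors exposed for $c$. If $p\in E$, then $c\notin C_p$ by Step 1. Consistency gives $\mathbb E_{P_{c,p}}T_c\le\mathbb E_{P_{c,p}}T_p<1/2$.

Suppose that $|E|\ge\Lambda$. Under $P_c$, the ratios $dP_{c,p}/dP_c$ for $p\in E$ are independent, with mean 1 and second moment at most $\Lambda$. Their average $W'$ therefore has $\mathbb E_{P_c}W'^2\le2$. It follows that
$$\tfrac12<\mathbb E_{P_c}\{W'(1-T_c)\}\le\{2\,\mathbb E_{P_c}(1-T_c)\}^{1/2}<\tfrac12,$$
again a contradiction. Counting $c$ itself, fewer than $\Lambda+1\le b$ classes are exposed for $c$. ∎

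*Binary errors.* Write $b=b(\mathcal G)$. If $b\ge5$, flip each label independently with probability $\varepsilon=2/(b-1)$. Both integrals in Lemma B.1 equal
$$\frac1\varepsilon+\frac1{1-\varepsilon}-3\le\frac1\varepsilon.$$
If every error were below $1/8$, the lemma with $\Lambda=1/\varepsilon$ would give $b\le b-1$. Thus $\mathrm{PF}_{\rm ind}\ge(b-1)/16\ge b/20$.

If $b\le4$, take $\varepsilon=1/2$. The input has the same law under $y\equiv0$ and $y\equiv1$, so $\mathrm{PF}_{\rm ind}\ge1\ge b/20$.

*Gaussian errors.* Scale so that $\sigma=1$, and let $\rho<\infty$ be the worst risk of a rule. Compare $\eta=0$ with the vector that equals 2 at one root and 0 elsewhere. Every test between them errs with probability at least $\Phi(-1)>1/7$ under one of the two, where $\Phi$ is the standard normal distribution function. Hence $\rho>1/7$.

Put $s^2=36\rho$, $F_0=N(0,1)$ and $F_1=N(s,1)$, so that $\Lambda=e^{s^2}$. By Markov's inequality, the decisions $\mathbb I\{T_k\ge s/2\}$ err with probability at most $4\rho/s^2=1/9$. Lemma B.1 gives $b(\mathcal G)\le3e^{36\rho}$, so
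$$\log b(\mathcal G)\le\log3+36\rho\le44\rho.$$

#### B.2. Upper bounds

Fix a $b$-relay system and a class $k$. By (2.2), only the segments $I_{ck}$ and $I_{kp}$ matter. They have the following properties.

**(a)** Each $I_{ck}$ has the form $[v,k]$, where $v$ is reached from $k$ by successive relays. Let $V$ be the set of such $v\ne k$. With base $2b$, every sum in (R1) is at most $1/2$. So the nodes reached in $i$ steps have total weight $\sum(2b)^{-d(k,v)}\le2^{-i}$, and
$$\sum_{v\in V}(2b)^{-d(k,v)}\le1.\tag{B.1}$$

**(b)** Each $I_{kp}$ runs upward from one of the at most $b$ classes exposed for $k$. For each lower endpoint, there is at most one segment of each length.

*Gaussian errors.* Let $\sigma=1$ and $x^2\ge2\log(2b)$, with $x>0$. An average of $\ell$ errors exceeds $x$ with probability at most $e^{-\ell x^2/2}$. We have $\eta_j\le\eta_k$ on the segments in (a), and $\eta_j\ge\eta_k$ on those in (b). Therefore
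$$\mathbb P(T_k-\eta_k>x)\le e^{-x^2/2}\Big(1+\sum_{v\in V}e^{-d(k,v)x^2/2}\Big)\le2e^{-x^2/2},$$
$$\mathbb P(\eta_k-T_k>x)\le b\sum_{\ell\ge1}e^{-\ell x^2/2}\le2b\,e^{-x^2/2}.$$
The sum of these bounds is at most $3b\,e^{-x^2/2}$. Integrating gives
$$\mathbb E(T_k-\eta_k)^2\le2\log(2b)+3\le9\log b.$$

*Binary errors.* Put $z=b\varepsilon$. If $z>1/256$, the bound $256z$ is trivial, so assume $z\le1/256$.

Suppose $y_k=0$ and $T_k=1$. Then some segment in (a), with $d+1$ classes, contains at least $d+1-t$ errors, where $t=\lceil d/L\rceil$. The case $d=0$ has probability at most $\varepsilon$. For $d\ge1$ we have $t-1\le(d-1)/L$, and hence
$$b^{t-1}\le2^{d-1},\qquad d+1-t\ge1+\frac{d-1}2.$$
By (B.1), there are at most $(2b)^d$ segments with this $d$. Their total probability is at most
$$(2b)^d\,2^{d+1}\varepsilon^{d+1-t}=2^{2d+1}b^{t-1}z^{d+1-t}\le8z(8\sqrt z)^{d-1}.$$
Since $8\sqrt z\le1/2$, summing over $d$ bounds the error probability by $17z$.

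Suppose instead that $y_k=1$ and $T_k=0$. Then some segment in (b) has more than $t=\lceil d/L\rceil$ errors. Fix its lower endpoint. The case $t=0$ has probability at most $\varepsilon$. For a given $t\ge1$, all relevant segments lie within the first $tL+1$ classes upward from that endpoint. The probability for this $t$ is thus at most
$$\binom{tL+1}{t+1}\varepsilon^{t+1}\le(3L\varepsilon)^{t+1}.$$
Because $L^2\le2^L+4\le4b$, we have $3L\varepsilon\le1/2$, and the sum over $t\ge1$ is at most $18L^2\varepsilon^2\le72z\varepsilon\le\varepsilon$. Summing over the endpoints bounds the error probability by $2z$. ∎

### C. Proof of Theorem 4.4

*Upper bound.* Consider one update, and omit the index $m$. The function $x\mapsto e^{-(x-Y_k)^2/2}$ is concave on $[0,1]$. Its tangent at $g_k$ gives
$$e^{r_k/2}\le1+(Y_k-g_k)(f_k-g_k).$$
The vector $g$ is the weighted projection of $f$ onto a convex set containing $Y$, so
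$$\sum_k\lambda_k(Y_k-g_k)(f_k-g_k)\le0.$$
Hence the total weight never increases.

Run one further update on an independent $(M+1)$st object. Every weight is still at most $K$, so
$$\sum_{m=1}^{M+1}r_k^{(m)}\le2\log K\qquad\text{for every }k.$$
The weights $\lambda^{(m)}$ are independent of the $m$th object, so $\mathbb Er_k^{(m)}$ is the harm of $\Pi_{\lambda^{(m)}}$. By convexity of the squared loss, the harm of their average is at most $2\log K/(M+1)$. This last step is the usual online-to-batch conversion [8, 15].

*Lower bound.* Let class 1 be the root, and put $\delta^2=\frac14\min(1,\log K/M)$. Let all labels equal a single bit $B$. Set $f_1=1/2$ and $f_k=1/2+\delta\xi_k$ for $k\ge2$, where the $\xi_k$ are independent uniform signs. Under the law $P_k$, let $\mathbb P(B=1\mid f)=f_k$. The harm to class $k$ under $P_k$ is then $\mathbb E_k(T_k-f_k)^2$.

Let $A$ be the event that $T_1\ge1/2+\delta/2$ on the test object, and put $a=P_1(A)$. Under $P_1$, the root has harm at least $a\delta^2/4$. For $k\ge2$, consistency gives $f_k-T_k>\delta/2$ on $A^c\cap\{\xi_k=1\}$. Under $P_k$, class $k$ therefore has harm at least
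$$\frac{\delta^2}8\,P_k(A^c\mid\xi_k=1).$$

Let $Q$ be the average over $k\ge2$ of these conditional laws of the training data and the test input. Its density with respect to $P_1$ is
$$W=\frac1{K-1}\sum_{k=2}^K(1+\xi_k)\prod_{m=1}^M\big\{1+2\delta\xi_k^{(m)}(2B^{(m)}-1)\big\}.$$
Under $P_1$, the product of two distinct summands has mean 1. The square of a summand has mean $2(1+4\delta^2)^M\le2K$. Hence
$$\mathbb E_1W^2\le\frac{3K-2}{K-1}\le4,\qquad Q(A)\le2\sqrt a.$$
The largest harm over the laws $P_1,\dots,P_K$ is thus at least
$$\max\Big\{\frac{a\delta^2}4,\ \frac{(1-2\sqrt a)\delta^2}8\Big\}\ge\frac{\delta^2}{32},$$
as follows by considering $a\ge1/8$ and $a<1/8$ separately. ∎
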